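# Mixed-integer sets from many adjacent simplex bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux and Weismantel showed that two adjacent simplex bases give two-row cuts that a single basis does not give. We ask how many adjacent bases are needed in general. For a rational mixed-integer program with $n$ variables, $m$ of them integer, we consider one round of all cuts obtainable from sequences of at most $\gamma n$ pivots, through feasible or infeasible bases. We study the fraction of the integrality gap that these cuts close in the worst case. For $m=2$ this fraction is exactly $0$ if $\gamma<1$, exactly $1/2$ if $1\le\gamma<2$, and $1$ if $\gamma\ge2$. For any number $m\ge 2$ of binary variables the same three values occur, with jumps at $2^{m-1}-1$ and $2^m-2$. For $m\ge3$ general integer variables we determine the fraction outside the range $2^{m-1}-1\le\gamma<2^m-3$, and we show that it is $O(m^{-1/2})$ at $\gamma=(1-\varepsilon)2^m$ for fixed $\varepsilon$. We also find the exact worst-case number of pivots needed for a facet of a full-dimensional mixed-integer hull. Finally, in the two-row model with upper bounds, no fixed number of bounds guarantees a positive fraction of the gap.

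**Keywords** Mixed Integer Programming, Valid Inequalities, Corner Polyhedra, Adjacent Bases, Lattice-Point-Free Polyhedra

## 1 Introduction

Our object of study is the set

$$P_{\rm I}:=\{(x,y)\in\mathbb Z^m\times\mathbb R^d:\ s_j(x,y)\ge0\text{ for }j\in J\},$$

where $J$ is finite and the slacks $s_j$ are non-constant rational affine functions. We put $n:=m+d$, and we assume that $P_{\rm I}\ne\emptyset$ and that the gradients of the $s_j$ span $\mathbb R^n$. We write $P_{\rm LP}$ for the LP relaxation. The sets $P_{\rm I}(S)$ and $P_{\rm LP}(S)$ are obtained by keeping only the inequalities indexed by $S\subseteq J$.

We identify a *basis* with the set of its $n$ non-basic slacks, *i.e.*, with $n$ indices whose gradients are linearly independent. Bases need not be feasible. A *pivot* exchanges one index and leads to an *adjacent* basis. For $p\ge0$ define

$$K_p:=\bigcap_S\operatorname{conv}(P_{\rm I}(S)),$$

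where $S$ ranges over the unions of the bases visited by a sequence of at most $p$ pivots. Thus $K_0$ is the intersection of all corner polyhedra, and $K_1$ uses all pairs of adjacent bases.

For split cuts a single basis is enough. This was proved by Balas and Perregaard [7] for mixed 0-1 programs and by Andersen, Cornuéjols and Li [1] in general. It gives $K_0=\operatorname{conv}(P_{\rm I})$ when $m=1$. The theory of multi-row cuts that began with [3] also works with one basis at a time, but here the restriction is a real one: there are disjunctive cuts that no single basis yields [1, 6, 8, 11].

Andersen, Louveaux and Weismantel [2] therefore proposed to use two adjacent bases. They described the facets of the two-row model with one bounded non-basic variable, found new cuts that come from pentagons, and left the case of several bounds open. Strengthened two-row models were later compared computationally in [14].

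In this paper we measure what can be gained by continuing from one pivot to many. If the integrality gap is finite and positive, a rational objective can be normalized to an affine function $t$ with minimum $0$ on $P_{\rm LP}$ and minimum $1$ on $P_{\rm I}$. The minimum of $t$ on $K_p$ is then the *fraction of the gap closed* by $K_p$. Let $\rho_m(\gamma)$ be the infimum of this fraction for $p=\lfloor\gamma n\rfloor$, taken over all instances with $m$ integer variables and any number of continuous variables. For two integer variables we prove

$$\rho_2(\gamma)=\begin{cases}0&\text{if }0\le\gamma<1,\\ 1/2&\text{if }1\le\gamma<2,\\ 1&\text{if }\gamma\ge2.\end{cases}$$

Hence nothing is guaranteed until there are enough pivots to replace an entire basis. At that point half of the gap is closed on every instance, and the guarantee does not improve until the basis can be replaced a second time.

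For $m\ge2$ binary variables we obtain the same step function, with jumps at $2^{m-1}-1$ and $2^m-2$. For general integer variables the value is still $0$ below $2^{m-1}-1$, and it still jumps from $1/2$ to $1$ at $2^m-2$. In between, general integer variables are harder when $m$ is large: a fraction independent of $m$ requires $\gamma\ge(1-o(1))2^m$.

The closest approximation results concern a single corner polyhedron. There, triangle cuts are within a factor two of all two-row cuts [9]. For $m$ rows, lattice point free sets with at most $q$ facets give a factor depending only on $m$ exactly when $q>2^{m-1}$ [4]. These theorems take the corner polyhedron as the benchmark, so they do not account for the inequalities outside the basis. Our proof shows that disjunctions with $2^m-1$ terms close half of the gap over an arbitrary rational polyhedron, and that this constant is best possible.

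Two further results complete the picture. First, the mixed-integer Helly theorem [5, 13] implies that every valid inequality follows from $2^m(d+1)-1$ of the constraints. For facets of a full-dimensional hull with $d\ge1$ we show that the exact worst-case number is $2^m(d+1)-n$. For $m=2$ this amounts to $2d$ pivots. Second, the failure of few pivots already occurs in the two-row model of [2].

We proceed as follows. Sect. 2 relates the number of pivots to the number of terms of a disjunction. Sect. 3 contains the facts about integer points that we need. The theorems are stated and proved in Sect. 4.

## 2 Basic polyhedral properties of $K_p$

By a theorem of Meyer [15], $\operatorname{conv}(P_{\rm I}(S))$ is a rational polyhedron with the same recession cone as $P_{\rm LP}(S)$. Let $\operatorname{rank}(S)$ be the rank of the gradients indexed by $S$.

**Observation 1** *$K_p$ is the intersection of the sets $\operatorname{conv}(P_{\rm I}(S))$ with $|S|-\operatorname{rank}(S)\le p$. In particular, $K_p$ is a polyhedron and $\operatorname{conv}(P_{\rm I})\subseteq K_p\subseteq P_{\rm LP}$.*

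Proof: The bases visited by $p$ pivots have a union of rank $n$ and cardinality at most $n+p$. Conversely, suppose $|S|-\operatorname{rank}(S)\le p$. Extend a maximal independent subset of $S$ to a basis, and pivot in the remaining elements of $S$ one after another. The union of the visited bases contains $S$. ■

**Definition 1** *A finite family $\psi_1,\dots,\psi_q$ of affine functions on $\mathbb R^m$ is a* cover *if $\max_i\psi_i(x)\ge0$ for all $x\in\mathbb Z^m$. An affine inequality $h\ge0$ is a* $q$-term cut *if there is a cover with at most $q$ members such that $h(x,y)\ge\psi_i(x)$ on $P_{\rm LP}$ for every member $\psi_i$.*

The next lemma counts the nonzero multipliers in a basic solution of the cut generating linear program, in the manner of [6, 7]. The case $q=2$ is the theorem of [1].

**Lemma 1** *For $q\ge2$, every $q$-term cut is valid for $K_{(q-2)n}$.*

Proof: Let $h\ge0$ be such a cut. By repeating members we may assume that its cover has exactly $q$ of them. Let $z^*=(x^*,y^*)\in P_{\rm LP}$ satisfy $h(z^*)<0$. We show that $z^*\notin K_{(q-2)n}$.

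Put $s_0:=1$, and consider the pointed cone of all $(u,v)\ge0$ for which the $q$ affine functions

$$v_i\psi_i+\sum_{j\in J\cup\{0\}}u_{ij}s_j,\qquad i=1,\dots,q, \tag{1}$$

coincide. By Farkas' lemma, $h$ is the common function of some element of this cone. Hence some extreme ray $(u,v)$ has a common function $h'$ with $h'(z^*)<0$. Since $z^*\in P_{\rm LP}$, we have $v_i\psi_i(x^*)<0$, and so $v_i>0$, for all $i$.

Let $S:=\{j\in J:u_{ij}>0\text{ for some }i\}$. Then $h'\ge0$ on $P_{\rm I}(S)$, so $z^*\notin\operatorname{conv}(P_{\rm I}(S))$. It remains to bound $|S|$.

Let $V$ be the span of the gradients indexed by $S$, and let $r:=\dim V$. Modulo $V$, all vectors $v_i\nabla\psi_i$ equal one vector $a$. There is a nonzero $\mu\ge0$ with $\sum_i\mu_i\nabla\psi_i=0$, since otherwise all $\psi_i$ would decrease along a common integer direction. Thus $(\sum_i\mu_i/v_i)a=0$, and every $\nabla\psi_i$ lies in $V$.

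All functions with a nonzero multiplier in (1) therefore lie in a space of dimension $r+1$. So the equations of the cone, restricted to the support of $(u,v)$, have rank at most $(q-1)(r+1)$. As $(u,v)$ is an extreme ray,

$$|S|+q\le(q-1)(r+1)+1 .$$

This gives $|S|-r\le(q-2)r\le(q-2)n$. ■

For $w\in\{0,1\}^m$ define

$$\delta_w(x):=\sum_{l=1}^m(1-2w_l)(x_l-w_l).$$

On $[0,1]^m$ this is the $\ell_1$ distance from $w$. If $x\in\mathbb Z^m$ and $w$ is the point of $\{0,1\}^m$ nearest to $x$, then every term of $\delta_w(x)$ is non-positive.

Example 1: Let $m=2$, let $t$ be the only continuous variable, and let $M\ge1$. Minimize $t$ subject to

$$t\ge0,\qquad t+M\delta_w(x)\ge1\quad\text{for }w\in\{0,1\}^2. \tag{2}$$

The LP value is $0$, attained at $x=(\frac12,\frac12)$. The functions $-M\delta_w$ form a cover, so $t\ge1$ is a 4-term cut. ■

## 3 Covers of the integer points

A *private zero* of a member of a cover is an integer point at which this member vanishes and all other members are negative. The following is the argument of Bell [10] and Scarf [16] for Doignon's theorem [12].

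**Lemma 2** *In any cover, private zeros of different members are incongruent modulo 2. Furthermore, let $\Psi$ be a cover by rational functions and let $\Psi_0\subseteq\Psi$. Then there is a cover $\Psi_0\cup\Psi_1$ in which every member of $\Psi_1$ has a private zero, where $\Psi_1$ arises from a subfamily of $\Psi\setminus\Psi_0$ by subtracting non-negative constants.*

Proof: All members are negative at the midpoint of private zeros of two different members. Hence this midpoint is not integer.

For the second statement, choose $\Psi_1\subseteq\Psi\setminus\Psi_0$ minimal such that $\Psi_0\cup\Psi_1$ is a cover, and treat its members one at a time. The integer points at which all other members are negative form a non-empty set. This holds initially by minimality, and subtractions only enlarge the set. The current member is non-negative on this set and, being rational, attains its minimum there. Subtract this minimum. The family remains a cover, the member acquires a private zero, and earlier private zeros remain private. ■

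**Lemma 3** *Let $t$ be a rational affine function with $t\ge0$ on $P_{\rm LP}$ and $t\ge1$ on $P_{\rm I}$. There is a cover $\psi_1,\dots,\psi_q$ with $q\le2^m$ such that every $\psi_i$ has a private zero and satisfies $t-1\ge\psi_i$ on $P_{\rm LP}$.*

Proof: The rational polyhedron

$$\{(x,\tau):\tau\ge t(x,y)\text{ for some }y\text{ with }(x,y)\in P_{\rm LP}\}$$

is described by finitely many inequalities $\tau\ge\ell(x)$ and $r(x)\le0$. We may take the affine functions $r$ to have integer coefficients. All functions $\ell-1$ and $r-1$ are at most $t-1$ on $P_{\rm LP}$.

These functions form a cover. Indeed, for $x\in\mathbb Z^m$, either some $r(x)\ge1$, or $x$ extends to a point of $P_{\rm I}$, in which case some $\ell(x)\ge1$. Now apply Lemma 2 with $\Psi_0=\emptyset$. ■

**Definition 2** *A finite set $W\subseteq\mathbb Z^m$* spans an empty polytope *if every integer point of $\operatorname{conv}(W)$ is a vertex of $\operatorname{conv}(W)$.*

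The points of such a set are pairwise incongruent modulo 2. If $|W|=2^m$, then $W$ meets every congruence class, and in particular $\operatorname{conv}(W)$ is full-dimensional. A set consisting of one private zero of each member of a cover spans an empty polytope, because all members are negative at every other point of its convex hull.

When $|W|=2^m$, a cover can be certified on $W$ alone.

**Lemma 4** *Let $W$ span an empty polytope, with $|W|=2^m$. Let $\Psi$ be a finite family of affine functions that are non-positive on $W$. If every point of $W$ is a zero of some member, then $\Psi$ is a cover.*

Proof: We claim that for every $x\in\mathbb Z^m\setminus W$, some $w\in W$ is not a vertex of $Q:=\operatorname{conv}(W\cup\{x\})$. We use induction on $|Q\cap\mathbb Z^m|$.

Choose $w^0\in W$ congruent to $x$, and let $x':=(x+w^0)/2$. If $x'\in W$, take $w=x'$. Otherwise $\operatorname{conv}(W\cup\{x'\})$ is contained in $Q$ and misses the vertex $x$ of $Q$. By induction some $w\in W$ is not a vertex of this smaller polytope, and so it is not a vertex of $Q$. This proves the claim.

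Write $w$ as a convex combination of $x$ and the points of $W\setminus\{w\}$. The weight of $x$ is positive, since $w$ is a vertex of $\operatorname{conv}(W)$. A member of $\Psi$ that vanishes at $w$ is therefore non-negative at $x$. ■

**Lemma 5** *Let $m\ge2$, and let $W$ span an empty polytope, with $|W|=2^m$. There is an affine function $g$ with $0\le g\le1$ on $W$ that takes each of the values $0$ and $1$ at least twice on $W$.*

Proof: If $m=2$, any three points of $W$ span a triangle of area $1/2$ by Pick's formula. Hence $\operatorname{conv}(W)$ is a parallelogram, and the statement follows.

Let $m\ge3$. If the statement fails, every nonzero linear function with two maximizers on $W$ has a unique minimizer on $W$. Consider two adjacent facets of $\operatorname{conv}(W)$. Every convex combination of their outer normals is maximized on their intersection, which has at least two vertices. So the minimizer is unique along this segment of normals, and hence constant along it.

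The adjacency graph of the facets is connected. Thus one vertex minimizes the outer normal of every facet. This is impossible for a facet containing that vertex. ■

## 4 The strength of $K_p$

Let $\rho^{01}_m(\gamma)$ be defined like $\rho_m(\gamma)$, but over instances with $P_{\rm LP}\subseteq[0,1]^m\times\mathbb R^d$. Our main result is as follows.

**Theorem 1** *Let $m\ge2$ and $\gamma\ge0$.*

*(i) If $\gamma<2^{m-1}-1$, then $\rho_m(\gamma)=\rho_m^{01}(\gamma)=0$.*

*(ii) If $2^{m-1}-1\le\gamma<2^m-2$, then $\rho_m(\gamma)\le\rho^{01}_m(\gamma)=1/2$.*

*(iii) If $2^m-3\le\gamma<2^m-2$, then $\rho_m(\gamma)=1/2$.*

*(iv) If $\gamma\ge2^m-2$, then $\rho_m(\gamma)=\rho_m^{01}(\gamma)=1$.*

*(v) There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1)$,*

$$\rho_m\big((1-\varepsilon)2^m\big)\le C\sqrt{\frac{\ln(2/\varepsilon)}{m}}.$$

For $m=2$, parts (i), (iii) and (iv) cover all values of $\gamma$. We prove the guarantees in Sect. 4.1, and we construct the bad instances in Sect. 4.2 and Sect. 4.3.

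### 4.1 Closing all or half of the gap

Let $t$ be a normalized objective. By Lemma 3, $t\ge1$ is a $2^m$-term cut. Lemma 1 then proves Theorem 1(iv). We next show that one term can be saved at the price of a factor two. The idea of combining two simpler cuts appears in [9] for a two-row corner polyhedron. Here the two cuts are obtained by tilting the objective.

**Lemma 6** *Let $m\ge2$. The inequality $t\ge1/2$ is implied by at most two $(2^m-1)$-term cuts.*

Proof: Take the cover $\psi_1,\dots,\psi_q$ of Lemma 3, with private zeros $W=\{w^1,\dots,w^q\}$. If $q<2^m$, then $t\ge1$ is itself a $(2^m-1)$-term cut. So assume $q=2^m$, and take $g$ from Lemma 5. Define

$$\chi_i:=\psi_i+\theta\,\big(g-g(w^i)\big),\qquad i=1,\dots,q,$$

where $\theta$ is the largest number in $[0,1]$ for which all $\chi_i$ are non-positive on $W$. We have $\theta>0$, because $\psi_i(w^j)<0$ for $j\ne i$. Moreover $\chi_i(w^i)=0$. Since $g(w^i)\ge0$,

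$$t+\theta g-1\ge\chi_i\quad\text{on }P_{\rm LP}.$$

Case 1: $\theta<1$. By the maximality of $\theta$, we have $\chi_i(w^j)=0$ for some $i\ne j$. Remove $\chi_j$ from the family.

Case 2: $\theta=1$. Remove all $\chi_j$ with $g(w^j)=1$, of which there are at least two. Add the single function $g-1$. It satisfies $t+g-1\ge g-1$ on $P_{\rm LP}$.

In both cases at most $2^m-1$ functions remain. They are non-positive on $W$, and each point of $W$ is a zero of one of them. By Lemma 4 they form a cover. Therefore $t+\theta g\ge1$ is a $(2^m-1)$-term cut.

The same argument with $1-g$ in place of $g$ gives a $(2^m-1)$-term cut $t+\theta'(1-g)\ge1$ with $0<\theta'\le1$. Adding the two cuts with weights $\theta'$ and $\theta$ yields

$$t\ge1-\frac{\theta\theta'}{\theta+\theta'}\ge\frac12 .\qquad ■$$

Example 1 (continued): For (2) we have $W=\{0,1\}^2$, and we may take $g=x_1$. Then $\theta=\theta'=1$. The two 3-term cuts are $t+x_1\ge1$ and $t+(1-x_1)\ge1$. ■

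**Lemma 7** *If $P_{\rm LP}\subseteq[0,1]^m\times\mathbb R^d$, then $t\ge1/2$ is implied by two $(2^{m-1}+1)$-term cuts.*

Proof: Let $w\in\{0,1\}^m$. At each vertex of $P_{\rm LP}$, either $\delta_w>0$, or $x=w$ and $t\ge1$. Along recession directions, $\delta_w$ is constant and $t$ does not decrease. Hence $t-1\ge-M\delta_w$ on $P_{\rm LP}$ for all $w$, if $M$ is large.

The functions $-M\delta_w$ with $w_1=0$, together with $x_1-1$, form a cover. Each of them is at most $t+x_1-1$ on $P_{\rm LP}$. So $t+x_1\ge1$ is a $(2^{m-1}+1)$-term cut. By symmetry, so is $t+(1-x_1)\ge1$. Their sum gives $t\ge1/2$. ■

Together with Lemma 1, these two lemmas give the lower bounds $1/2$ in Theorem 1(ii) and (iii).

### 4.2 A family of bad instances

The plan is to replace each of the four inequalities indexed by $w$ in (2) by a large group of inequalities whose average is the original one. The groups share their continuous variables. A subsystem of small excess $|S|-\operatorname{rank}(S)$ can then contain only a few complete groups.

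Let $W$ span a full-dimensional empty polytope, and fix a point $\bar x$ in its interior. For $U\subseteq W$ define

$$\eta(U):=\min\Big\{\sum_{w\notin U}\lambda_w:\ \lambda\ge0,\ \sum_{w\in W}\lambda_w=1,\ \sum_{w\in W}\lambda_ww=\bar x\Big\}.$$

**Lemma 8** *Let $D\ge1$, $n=m+D+1$ and $n+p\le(|W|-1)D$. Suppose $\eta(U)\le\eta$ whenever $|U|\ge|W|-\lfloor(n+p)/(D+1)\rfloor$. For every $\epsilon>0$ there is an instance with $d=D+1$ and $P_{\rm LP}\subseteq\operatorname{conv}(W)\times\mathbb R^d$ in which $K_p$ closes a fraction at most $\eta+\epsilon$ of the gap.*

Proof: For each $w\in W$ choose vectors $a^{w,0},\dots,a^{w,D}\in\mathbb Q^D$ with sum zero, any $D$ of which are linearly independent. For $I\subseteq\{0,\dots,D\}$, the subspace

$$E_w(I):=\{y\in\mathbb R^D:a^{w,j}\cdot y=0\text{ for }j\in I\}$$

has dimension at least $D-|I|$. We require that, for every choice of sets $I_w$,

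$$\sum_{w\in W}\dim E_w(I_w)\ge D\quad\Longrightarrow\quad\sum_{w\in W}E_w(I_w)=\mathbb R^D. \tag{3}$$

To achieve this, apply a separate invertible linear map to the vectors of each $w$. Each of the finitely many conditions (3) holds on a non-empty Zariski open set of tuples of maps. So some rational tuple satisfies all of them.

Choose rational affine functions $\varphi_w$ that vanish at $w$ and are positive on $W\setminus\{w\}$. The instance has variables $(x,t,y)\in\mathbb Z^m\times\mathbb R\times\mathbb R^D$. It minimizes $t$ subject to

$$x\in\operatorname{conv}(W),\qquad t\ge0,\qquad t+M\varphi_w(x)+a^{w,j}\cdot y\ge1\quad(w\in W,\ 0\le j\le D). \tag{4}$$

The number $M$ is chosen at the end. This system has rank $n$. The $D+1$ inequalities with a given $w$ form the *group* of $w$.

Every feasible integer $x$ equals some $w\in W$, and averaging the group of $w$ gives $t\ge1$. The point $(w,1,0)$ is feasible. For large $M$ we also have $(\bar x,0,0)\in P_{\rm LP}$. Thus $t$ is normalized. By Observation 1, it suffices to prove

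$$(\bar x,\eta+\epsilon,0)\in\operatorname{conv}(P_{\rm I}(S))\quad\text{whenever }|S|\le n+p. \tag{5}$$

Fix such a set $S$, and let $I_w$ index its inequalities in the group of $w$. Let $U:=\{w:|I_w|\le D\}$. At most $\lfloor(n+p)/(D+1)\rfloor$ groups are complete, so $\eta(U)\le\eta$. Since $\bar x$ is an interior point, it is a convex combination of $W$ with weights $\lambda_w>0$ such that $\sum_{w\notin U}\lambda_w\le\eta+\epsilon$.

For $w\in U$, put $t^w:=0$ and choose $\bar y^w$ with $a^{w,j}\cdot\bar y^w=1$ for all $j\in I_w$. This is possible by linear independence. For $w\notin U$, put $t^w:=1$ and $\bar y^w:=0$. We have

$$\sum_w\dim E_w(I_w)\ge|W|D-|S|\ge D .$$

By (3) and the positivity of $\lambda$, there are therefore vectors $y^w\in\bar y^w+E_w(I_w)$ with $\sum_w\lambda_wy^w=0$.

The point $(w,t^w,y^w)$ satisfies the inequalities of $S$ in its own group. For large $M$ it satisfies all other groups as well. These points do not depend on $M$, and there are finitely many sets $S$, so a single $M$ works for all of them.

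The convex combination of these points with weights $\lambda$ is $(\bar x,\sum_{w\notin U}\lambda_w,0)$. Increasing $t$ preserves feasibility, and (5) follows. ■

Suppose $\gamma<|W|-2$, and put $p=\lfloor\gamma n\rfloor$. As $D$ grows, $(n+p)/D$ tends to $\gamma+1$. For large $D$ we thus have $n+p\le(|W|-1)D$ and $\lfloor(n+p)/(D+1)\rfloor\le\lfloor\gamma\rfloor+1$. Lemma 8 gives

$$\rho_m(\gamma)\le\max\{\eta(U):\ |U|\ge|W|-\lfloor\gamma\rfloor-1\}. \tag{6}$$

Now take $W=\{0,1\}^m$ and $\bar x=(\frac12,\dots,\frac12)$. In this case (6) also holds for $\rho^{01}_m$.

If $\gamma<2^m-2$, every set $U$ in (6) contains some point $w$. Since $\bar x$ is the midpoint of $w$ and its antipode, $\eta(U)\le1/2$. If $\gamma<2^{m-1}-1$, then $|U|>2^{m-1}$. So $U$ contains an antipodal pair, and $\eta(U)=0$. This completes the proof of Theorem 1(i)-(iv).

### 4.3 The case of many general integer variables

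To prove Theorem 1(v), we apply (6) to an empty polytope that is much wider than the cube. Empty simplices of linear width were constructed by Sebő [17]. We need a polytope that also has $2^m$ vertices.

**Lemma 9** *Let $m$ be sufficiently large, $L:=\lfloor m/8\rfloor$ and $\bar x=(\frac12,\dots,\frac12)$. There is a set $W$ of $2^m$ points that spans an empty polytope, such that all but $4m$ of its points lie in $\{0,1\}^m$ and $\operatorname{conv}(W)$ contains the $\ell_1$ ball of radius $L/2$ around $\bar x$.*

Proof: Choose points $b^{i,\sigma}\in\{0,1\}^m$, for $1\le i\le m$ and $\sigma=\pm1$, such that these points and their antipodes have pairwise Hamming distances greater than $2L+4$. A greedy choice succeeds, because a Hamming ball of radius $2L+4$ contains an exponentially small fraction of $\{0,1\}^m$.

Let $F^{i,\sigma}$ be the pair of endpoints of the cube edge through $b^{i,\sigma}$ in direction $e_i$. Different pairs are at distance greater than $2L+2$. Obtain $W$ from $\{0,1\}^m$ by translating each pair $F^{i,\sigma}$ by $\sigma Le_i$.

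The midpoint of $b^{i,\sigma}+\sigma Le_i$ and the antipode of $b^{i,\sigma}$ is $\bar x+\sigma\frac L2e_i$. Both points belong to $W$, so $\operatorname{conv}(W)$ contains the ball.

Now let $x\in\operatorname{conv}(W)\cap\mathbb Z^m$, and let $w$ be the point of $\{0,1\}^m$ nearest to $x$. At most one pair $F^{i,\sigma}$ is within distance $L+1$ of $w$. Let $i$ be its direction, or let $i=1$ if there is no such pair. Let $\delta$ be the function $\delta_w$ with its $i$-th term omitted. Then $\delta(x)\le0$.

At the translated points of all other pairs, $\delta\ge(L+2)-1-L>0$. At the remaining points of $W$ we have $\delta\ge0$, with equality exactly on the line $w+\mathbb Re_i$. The two cube vertices on this line were either translated together or not moved at all. Hence $\delta\ge0$ defines a face of $\operatorname{conv}(W)$ that is a unit segment with integer endpoints. This face contains $x$, so $x$ is a vertex. ■

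Proof of Theorem 1(v): We may assume that $m$ is large and that $\varepsilon2^m\ge8m+2$. In the other cases the claimed bound is at least $1$ for a suitable $C$.

Apply (6) to the set $W$ of Lemma 9, with $\gamma=(1-\varepsilon)2^m$. Every set $U$ in (6) satisfies $|U|\ge\varepsilon2^m-1$. Hence $U_0:=U\cap\{0,1\}^m$ has at least $\varepsilon2^{m-1}$ elements.

Let $\mu$ be the barycenter of $U_0$, and let $H$ be the binary entropy function with natural logarithms. Subadditivity of entropy and the inequality $H(\xi)\le\ln2-2(\xi-\frac12)^2$ give

$$\ln|U_0|\le\sum_{i=1}^mH(\mu_i)\le m\ln2-2\|\mu-\bar x\|_2^2 .$$

Therefore $\alpha:=\|\mu-\bar x\|_1\le\sqrt{\frac m2\ln(2/\varepsilon)}$.

The point $\bar x$ is a convex combination of $\mu$ and a point of the ball in Lemma 9, where the latter has weight $\alpha/(\alpha+L/2)$. Thus $\eta(U)\le2\alpha/L$, which is at most $C\sqrt{\ln(2/\varepsilon)/m}$. ■

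### 4.4 The number of pivots needed for a facet

When the hull is full-dimensional, the number of pivots needed for exactness can be found for every $m$ and $d$.

**Theorem 2** *Let $m,d\ge1$ and $p^*:=2^m(d+1)-2n$. If $\operatorname{conv}(P_{\rm I})$ is full-dimensional, then each of its facet defining inequalities is valid for some $P_{\rm I}(S)$ with $|S|-\operatorname{rank}(S)\le p^*$. In particular $|S|\le2^m(d+1)-n$ and $K_{p^*}=\operatorname{conv}(P_{\rm I})$. Both bounds on $S$ are best possible for all $m$ and $d$.*

We first bound $|S|$. This step also holds for $m=0$ or $d=0$, and it does not use the assumption that the system has rank $n$.

**Lemma 10** *If $\operatorname{conv}(P_{\rm I})$ is full-dimensional, each of its facet defining inequalities is valid for some $P_{\rm I}(S)$ with $|S|\le2^m(d+1)-n$.*

Proof: If finitely many polyhedra have a full-dimensional intersection, every facet defining inequality of the intersection is valid for one of them. So it suffices to separate an arbitrary point $z^*\notin\operatorname{conv}(P_{\rm I})$ from some $\operatorname{conv}(P_{\rm I}(S))$ of the stated size.

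*Perturbation.* By Meyer's theorem, a rational separating inequality can be scaled to the form $t\ge1$ with $t\ge0$ on $P_{\rm LP}$. Replace each $s_j$ by $s_j+\epsilon_j$, with small rational $\epsilon_j>0$. By Lemma 3 and Farkas' lemma, $t\ge1-O(\max_j\epsilon_j)$ on the new set $P_{\rm I}$. So $z^*$ stays outside its convex hull, and it is enough to treat the new system.

We choose the $\epsilon_j$ such that

$$\text{at each point of }\mathbb Z^m\times\mathbb R^d\text{, the tight inequalities have independent }y\text{-gradients.} \tag{7}$$

This is possible for the following reason. Up to scaling there are finitely many minimal dependencies $\mu$ among the $y$-gradients. For each of them, $\sum_j\mu_js_j$ is a rational affine function of $x$ alone, so its values on $\mathbb Z^m$ are discrete. It suffices to make each $\sum_j\mu_j\epsilon_j$ small and nonzero.

*A cover.* Let $h\ge0$ be a rational facet defining inequality of the new hull that $z^*$ violates. We form two kinds of affine functions of $x$.

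(a) For each vertex $u$ of $\{u\ge0:h-\sum_ju_js_j\text{ does not depend on }y\}$, let $\psi_u:=h-\sum_ju_js_j$. Here $|\operatorname{supp}u|\le d$.

(b) For each extreme ray $u$ of $\{u\ge0:\sum_ju_js_j\text{ does not depend on }y\}$, scaled so that this sum has integer coefficients, let $\psi_u:=-1-\sum_ju_js_j$. Here $|\operatorname{supp}u|\le d+1$.

By LP duality, a point $x\in\mathbb Z^m$ extends to a point of $P_{\rm I}$ exactly when all functions (b) are negative at $x$. In that case the minimum of $h$ over its extensions is the largest value at $x$ of a function (a). So these functions form a cover $\Psi$. Moreover, if a subfamily is a cover and $S$ is the union of its supports, then $h\ge0$ is valid for $P_{\rm I}(S)$.

*Counting.* Suppose $(x,y)\in P_{\rm I}$ and $h(x,y)=0$. By (7) the optimal dual solution $u$ at $x$ is unique, so $x$ is a private zero of $\psi_u$. Let $u^1,\dots,u^k$ be the vertices that occur in this way. Let $X_i$ be the set of private zeros of $\psi_{u^i}$, and put $\tau_i:=\dim X_i+1$ and $\tau:=\sum_i\tau_i$.

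By complementary slackness, the points of $P_{\rm I}$ with $h=0$ and $x\in X_i$ lie in an affine space of dimension $\tau_i-1+d-|\operatorname{supp}u^i|$. The facet contains $n$ affinely independent points of $P_{\rm I}$. Hence

$$\sum_{i=1}^k|\operatorname{supp}u^i|\le\tau+kd-n\le\tau(d+1)-n. \tag{8}$$

The set $X_i$ meets at least $\tau_i$ congruence classes modulo 2. To see this, take a simplex of least positive volume with $\tau_i$ vertices in $X_i$. If two vertices were congruent, their midpoint would belong to $X_i$ and would give a smaller simplex.

Apply Lemma 2 with $\Psi_0=\{\psi_{u^1},\dots,\psi_{u^k}\}$. The points of each $X_i$ remain private zeros, so $\tau+|\Psi_1|\le2^m$. Undoing the subtractions leaves a subfamily of $\Psi$ that is a cover. By (8), the union $S$ of its supports satisfies

$$|S|\le\tau(d+1)-n+|\Psi_1|(d+1)\le2^m(d+1)-n.\qquad ■$$

Proof of Theorem 2: Let $h\ge0$ define a facet, and let $S$ be minimal such that $h\ge0$ is valid for $P_{\rm I}(S)$. It then defines a facet of $\operatorname{conv}(P_{\rm I}(S))$.

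Divide out the lineality space of $P_{\rm LP}(S)$, which is also that of $\operatorname{conv}(P_{\rm I}(S))$. In suitable rational coordinates, the image of $\mathbb Z^m\times\mathbb R^d$ is $\mathbb Z^{m'}\times\mathbb R^{d'}$, where $m'\le m$, $d'\le d$ and $m'+d'=\operatorname{rank}(S)$. Lemma 10 and the minimality of $S$ give

$$|S|-\operatorname{rank}(S)\le(2^{m'}-2)d'+2^{m'}-2m'.$$

If $m'=0$, the right-hand side is $1-d'\le0$. For $m'\ge1$ it is non-decreasing in $m'$ and $d'$, and it equals $p^*$ at $(m,d)$. This proves the upper bounds.

For the example, let $k:=\min(2^m,n)\ge m+1$. Choose $T\subseteq\{0,1\}^m$ with $|T|=k$ that contains $m+1$ affinely independent points. Put $y^w:=0$ for these points, and let $y^w$ run through $e_1,\dots,e_{k-m-1}\in\mathbb R^d$ for the other points of $T$. Put $E_w:=\operatorname{span}(e_{k-m},\dots,e_{d-1})$ for one point $w\in T$, and $E_w:=\{0\}$ for the others. The dimensions of these spaces add up to $n-k$.

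For $w\in T$, choose a rational basis $\{a^{w,j}\}_j$ of $E_w^\perp$ with sum $e_d$. For $w\in\{0,1\}^m\setminus T$, choose $d+1$ rational vectors $a^{w,j}$ with sum zero, any $d$ of which are independent. Consider the system

$$M\delta_w(x)+a^{w,j}\cdot(y-y^w)\ge0\ \ (w\in T),\qquad M\delta_w(x)+a^{w,j}\cdot(y+Re_d)\ge1\ \ (w\notin T),$$

where first $R$ and then $M$ is chosen large. It has $kd-(n-k)+(2^m-k)(d+1)=2^m(d+1)-n$ inequalities. For the finitely many points with $x\in\{0,1\}^m$ used below, the choice of $M$ means that only the group of $w=x$ has to be checked.

Given $(x,y)\in P_{\rm I}$, add up the group of the point $w$ nearest to $x$. This shows that $w\in T$ and $y_d\ge0$. The points $(w,y^w)$ with $w\in T$, together with the points $(w,y^w+e_l)$ with $e_l\in E_w$, are $n$ affinely independent feasible points with $y_d=0$. Solving $a^{w,j}\cdot(y-y^w)=1$ for all $j$, with one $w\in T$, gives a feasible point with $y_d>0$. So the hull is full-dimensional, and $y_d\ge0$ defines a facet.

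Now delete the inequality $(w,j)$ and set $x=w$. If $w\in T$, choose $y$ such that $a^{w,l}\cdot(y-y^w)$ equals $-1$ for $l=j$ and $0$ for $l\neq j$. Then $y_d=-1$. If $w\notin T$, solve the remaining $d$ inequalities of the group with equality. Then $y_d<0$ for large $R$.

Thus the facet requires $S=J$, and $|J|-\operatorname{rank}(J)\ge p^*$. The upper bound was proved without a rank assumption, so equality holds and the system has rank $n$. ■

### 4.5 Two rows with upper bounds

The instances (4) have many rows. We finally turn to the model of [2],

$$P_{\rm I}=\Big\{(x,s)\in\mathbb Z^2\times\mathbb R^n:\ x=f+\sum_js_jr^j,\ 0\le s_j\le u_j\Big\}, \tag{9}$$

where the data are rational, the rays span $\mathbb R^2$, and $u_j=\infty$ is allowed. After the two equations are eliminated, the inequalities are the bounds. The number $|S|-\operatorname{rank}(S)$ counts the variables with both bounds in $S$. So $K_p$ is obtained from all relaxations with at most $p$ bounded variables, under every choice of complementation. The pentagon cuts of [2] are valid for $K_1$.

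**Observation 2** *If exactly one variable in (9) is bounded, then $K_0$ closes at least half of the gap.*

Proof: After scaling and complementing, the bounded variable satisfies $0\le s_e\le1$ and the normalized objective is $\alpha\cdot s$ with $\alpha\ge0$.

If $\alpha_e\ge1$, then $\alpha\cdot s\ge1$ remains valid when $s_e\le1$ is dropped. Suppose $\alpha_e<1$. Then $\alpha\cdot s+s_e\ge1$ is valid when $s_e\le1$ is dropped, and $\alpha\cdot s+(1-s_e)\ge1$ is valid when $s_e\ge0$ is dropped. The sum of these inequalities gives $\alpha\cdot s\ge1/2$. ■

With more bounded variables no such guarantee survives.

**Theorem 3** *For every $p\ge0$ and $\epsilon>0$ there is a set (9), with $2p+6$ bounded and four unbounded variables, and an objective for which $K_p$ closes a fraction at most $\epsilon$ of the gap.*

Proof: Let $N:=p+3$. For $j=1,\dots,N$ put

$$a^{1,j}:=\Big(\frac1N,\frac{2j-N-1}{N^2}\Big),\qquad a^{2,j}:=\Big(\frac{2j-N-1}{N^2},\frac1N\Big).$$

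For fixed $i$, the vectors $a^{i,j}$ are pairwise linearly independent and have sum $e_i$. Let $\bar x=(\frac12,\frac12)$, and let $\beta\in(0,\frac12]$ be rational. Consider the set given by

$$x=\bar x+(1-\beta)\sum_{i,j}\big(s_{ij}-\tfrac12\big)a^{i,j}+\xi^+-\xi^-,\qquad 0\le s_{ij}\le1,\quad \xi^\pm\in\mathbb R^2_+ .$$

We minimize the sum of the four entries of $\xi^+$ and $\xi^-$. The LP value is $0$.

For $\sigma\in\{\pm1\}^2$, the number $\sigma\cdot a^{i,j}$ has the sign of $\sigma_i$. This implies $\|\sum_{i,j}(s_{ij}-\frac12)a^{i,j}\|_1\le1$. Since $\|x-\bar x\|_1\ge1$ for integer $x$, every point of $P_{\rm I}$ has cost at least $\beta$.

For $w\in\{0,1\}^2$, define $s(w)$ by $s(w)_{ij}:=w_i$. Let $\xi(w)$ consist of the positive and negative parts of $\beta(w-\bar x)$. The point $(w,s(w),\xi(w))$ belongs to $P_{\rm I}$ and has cost $\beta$. So the gap equals $\beta$.

Now let $S$ contain both bounds of at most $p$ variables. For each $i$, at least three of the variables $s_{ij}$ have lost a bound. Select two of them that have lost the same bound, and let $b_i\in\{0,1\}$ be its value. Put

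$$w^0:=(b_1,b_2),\quad w^1:=(b_1,1-b_2),\quad w^2:=(1-b_1,b_2),\quad w^3:=(1-b_1,1-b_2).$$

For $i=1,2$, let $\Delta^i$ be the vector supported on the two selected variables $s_{ij}$ with

$$(1-\beta)\sum_j\Delta^i_{ij}a^{i,j}=\beta(w^i-\bar x).$$

We have $\|\Delta^i\|_\infty\le\kappa\beta$ for a constant $\kappa$ that depends only on $N$. Put $\lambda:=\kappa\beta$, and take $\beta$ so small that $\lambda\le\frac12$. Consider the four points

$$\big(w^1,\ s(w^1)+\Delta^1,\ 0\big),\qquad\big(w^2,\ s(w^2)+\Delta^2,\ 0\big),$$

$$\Big(w^0,\ s(w^0)-\frac{1/2-\lambda}{\lambda}(\Delta^1+\Delta^2),\ \xi(w^0)\Big),\qquad\big(w^3,\ s(w^3),\ \xi(w^3)\big).$$

All four satisfy the two equations. For the third, note that $\Delta^1+\Delta^2$ does not move $x$, because $w^1+w^2=2\bar x$. Every changed variable starts at its missing bound and moves by at most $\frac12$. Hence all four points lie in $P_{\rm I}(S)$.

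Give the first two points weight $\frac12-\lambda$ and the last two weight $\lambda$. The resulting point has $x=\bar x$, all $s_{ij}$ equal to $\frac12$, and all entries of $\xi^\pm$ equal to $\lambda\beta/2$. It does not depend on $S$, so it belongs to $K_p$. Its cost is $2\lambda\beta$. The fraction of the gap closed is therefore at most $2\kappa\beta$, which is below $\epsilon$ for small $\beta$. ■

### 4.6 Conclusion

For two integer variables, and for any number of binary variables, one round of cuts from $\gamma n$ pivots guarantees none, half or all of the integrality gap, and we have located both transitions. A fixed number of adjacent bases gives no guarantee, even in the two-row model with upper bounds. These are worst-case statements about a single round. They do not exclude that a few pivots are useful on typical instances.

One range remains open. For $m\ge3$ general integer variables and $2^{m-1}-1\le\gamma<2^m-3$, we have only the upper bounds of Theorem 1(ii) and (v). We do not know the value of $\gamma$ at which $\rho_m(\gamma)$ first becomes positive.
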